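# RANK-ADAPTIVE DECISION CERTIFICATES WITH LEARNED ACTUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank controller has few parameters, yet the existing certificate for quadratic decisions with learned actuation charges it for the error of the uncompressed controller. With $m$ actions, $d$ features, $p$ outputs and $n$ samples, that charge can be of order $md/n+p^2/n^2$ even at rank one. We construct an observable two-sided certificate whose statistical term, for bounded models and fixed confidence, is of order $r(m+d)(1/n+p/n^2)$ at rank $r$. It holds simultaneously for all fitted controllers and does not assume that the true controller has low rank. Given two calibration replicates, it also permits unknown correlated Gaussian errors. A matching lower bound determines the minimax certifiable loss when $p\ge\max(m,d)$, including its dependence on rank and confidence. The necessary and sufficient sample size has order $\sqrt p$ at fixed $m,d$, and order $m$ at rank one when $m=d=p$. The earlier certificate needs at least order $p$ and $m^2$, respectively. Our constants are explicit but large, so the gain is one of order.

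## 1 INTRODUCTION

Compression should make a controller easier to verify as well as cheaper to store. When the design is known, confidence sets for matrices already adapt to rank in this way (Carpentier et al., 2015). With learned actuation, the loss is measured in a metric that is itself estimated. This paper asks: *how much calibration is needed to certify a rank-$r$ controller when neither the forecast nor the action response is known?*

The closest result is Theorem 2 of Anonymous (2026), which we call the *policy ball*. It bounds the error of the uncompressed plug-in controller by an observable radius $r_0$, and reaches every other controller by the triangle inequality. No controller can then be certified below $r_0^2$. That floor includes the variance of all $md$ coefficients and the bias of a noisy Gram matrix. Its authors give no lower bound for the certification problem.

We show that both costs can be avoided. Our contributions are a two-sided certificate that adapts to the rank of each controller, an explicit compressor that minimizes it, and a matching minimax lower bound. The construction estimates the loss directly, using the imaginary-noise correction of Stefanski (1989). The main work is to control this estimate uniformly over low-rank controllers, at sample sizes where the action matrix itself may not be consistently estimable.

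## 2 DECISION LOSS, CONTROLLER RANK, AND A COMPLEX PLUG-IN ESTIMATE

We use the decision problem of Anonymous (2026). Features satisfy $\mathbb Exx^\top=I_d$, and an action $u$ costs $\|Dx+Bu\|^2+\|u\|^2$, where $D\in\mathbb R^{p\times d}$ and $B\in\mathbb R^{p\times m}$. The controller $u=-Tx$ has excess cost

$$\mathcal R(T)=\|H^{1/2}(T-T_*)\|_{\rm F}^2,\qquad H=I+B^\top B,\qquad T_*=H^{-1}B^\top D. \tag{1}$$

Write $R_*=D-BT_*$ and $\mathcal R_r^*=\min_{\operatorname{rank}T\le r}\mathcal R(T)$. Calibration supplies

$$\widehat D=D+sG_D,\qquad C=B+bG_B, \tag{2}$$

where $s,b$ are known and $G=(G_D,G_B)$ is centered Gaussian with $\operatorname{Cov}(\operatorname{vec}G)\preceq I$. We also use an independent copy $(sG_D',bG_B')$ of the errors.

**Where the copy comes from.** The policy ball assumes the *isotropic model*, $\operatorname{Cov}(\operatorname{vec}G)=I$. There the copy can be simulated, and no further data are needed. For an unknown covariance, take two independent, identically distributed, unbiased Gaussian estimates of $(D,B)$. Their average gives (2), and half their difference is an independent copy of its error. In this case $s,b$ need only be upper scales.

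Add the copy as an imaginary part:

$$\widetilde D=\widehat D+isG_D',\quad \widetilde B=C+ibG_B',\quad \widetilde H=I+\widetilde B^\top\widetilde B,\quad \widetilde T=\widetilde H^{-1}\widetilde B^\top\widetilde D. \tag{3}$$

Transposes are never conjugated. Norms of complex matrices have their usual meaning. For real $T$, the loss estimate is

$$\widehat{\mathcal R}(T)=\operatorname{Re}\operatorname{tr}\big[(T-\widetilde T)^\top\widetilde H(T-\widetilde T)\big]. \tag{4}$$

**Proposition 1 (Exact error decomposition).** *Put $E=H^{-1/2}\widetilde HH^{-1/2}-I$, $\Xi=H^{-1/2}(\widetilde B^\top\widetilde D-\widetilde HT_*)$ and $F=H^{1/2}(T-T_*)$. If $\widetilde H$ is invertible, then*

$$\widehat{\mathcal R}(T)-\mathcal R(T)=\operatorname{Re}\big\{\operatorname{tr}(F^\top EF)-2\operatorname{tr}(F^\top\Xi)+Q\big\},\qquad Q=\operatorname{tr}\big[\Xi^\top(I+E)^{-1}\Xi\big]. \tag{5}$$

The first term is a relative error, and the second can be bounded using the rank of $T$. The difficulty is $Q$. With real plug-in estimates it is positive and accumulates the error in all $md$ coordinates. Rank adaptation requires cancelling it to relative accuracy about $1/\min(m,d)$, while $\|E\|_{\rm op}$ is only a small constant. Under (3), $Q$ is a holomorphic function of circular Gaussian noise near zero, which produces this cancellation.

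## 3 CERTIFY THE DEPLOYED CONTROLLER AT ITS OWN RANK

Fix $\delta\in(0,1)$ and define the known quantities

$$t=\log(12/\delta),\qquad \kappa=1+pb^2,\qquad \beta=40b\sqrt\kappa,\qquad \eta=\beta\sqrt{m+t}. \tag{6}$$

The unknown model enters through one $d\times d$ matrix:

$$\Omega=\kappa(s^2I+b^2T_*^\top T_*)+b^2R_*^\top R_*,\qquad a=\operatorname{tr}\Omega,\qquad w=\|\Omega\|_{\rm op}+\beta^2a, \tag{7}$$

$$\rho_r^2=\min\{r(a+mw),\,ma\}+\sqrt{mawt}+wt. \tag{8}$$

Let $\widetilde\Omega$ be $\Omega$ with $T_*,R_*$ replaced by $\widetilde T$ and $\widetilde D-\widetilde B\widetilde T$. Compute $\widehat a,\widehat w,\widehat\rho_r$ from $\operatorname{Re}\widetilde\Omega$ by the same formulas. With $x_+=\max(x,0)$, the certificates are

$$\mathcal C_r^\pm(T)=\left(\sqrt{\frac{\widehat{\mathcal R}(T)_+}{1\mp\eta}}\pm320\,\widehat\rho_r\right)_+^2. \tag{9}$$

If $\widetilde H$ is singular or $\widehat a<0$, report $\mathcal C_r^-=0$ and $\mathcal C_r^+=\infty$.

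**Theorem 2 (Observable rank-adaptive certificate).** *Let $B,D$ be arbitrary and suppose $\eta\le1/10$. With probability at least $1-\delta$, for every $1\le r\le\min(m,d)$ and every $T\in\mathbb R^{m\times d}$ of rank at most $r$,*

$$\mathcal C_r^-(T)\le\mathcal R(T)\le\mathcal C_r^+(T), \tag{10}$$

$$\Big|\sqrt{\mathcal C_r^\pm(T)}-\sqrt{\mathcal R(T)}\Big|\le2\eta\sqrt{\mathcal R(T)}+1600\rho_r. \tag{11}$$

Inequality (10) gives validity, and (11) bounds the conservatism for each controller. Both cover any linear controller fitted from the same data, including plug-in compression. At fixed confidence, the condition on $\eta$ asks that $b^2(m+\sqrt{pm})$ be small. It therefore allows the Gram bias $pb^2$ to diverge.

Put $\bar H=\operatorname{Re}\widetilde H$, $\bar Y=\operatorname{Re}(\widetilde B^\top\widetilde D)$ and $\bar T=\bar H^{-1}\bar Y$. Let $\bar P_r$ project onto $r$ leading eigenvectors of $\bar Y^\top\bar H^{-1}\bar Y$.

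**Corollary 3 (The certifying compressor truncates corrected moments).** *On the event of Theorem 2, $T_r=\bar T\bar P_r$ minimizes both certificates over controllers of rank at most $r$, and*

$$\mathcal C_r^-(T_r)\le\mathcal R_r^*\le\mathcal R(T_r)\le\mathcal C_r^+(T_r)\le\Big((1+2\eta)\sqrt{\mathcal R_r^*}+1600\rho_r\Big)^2. \tag{12}$$

No spectral gap is required. The two sides answer different questions about a tolerance $\tau$. If $\mathcal C_r^+(T_r)\le\tau$, then $T_r$ meets it. If $\mathcal C_r^-(T_r)>\tau$, then no controller of rank at most $r$ does.

## 4 WHAT NO CERTIFICATE CAN IMPROVE

Work in the isotropic model. Let $\mathcal M$ contain the pairs with $\|B\|_{\rm op},\|D\|_{\rm op}\le2$, and let $\mathcal M_r$ be the subset with $\operatorname{rank}T_*\le r$. A *valid rule*, possibly randomized, returns a controller $\widehat T$ and a number $\widehat{\mathcal C}\ge0$ such that $\mathbb P\{\mathcal R(\widehat T)\le\widehat{\mathcal C}\}\ge1-\delta$ throughout $\mathcal M$. Such a rule certifies only one controller, of any rank, so it does less than Theorem 2.

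Define $\tau_r^*$ as the infimum of the $\tau$ for which some valid rule has $\mathbb P\{\widehat{\mathcal C}\le\tau\}\ge1-\delta$ throughout $\mathcal M_r$. Put

$$\epsilon^2=s^2+b^2+pb^2s^2,\qquad \Psi_r=r(m+d)+\sqrt{mdt}+t.$$

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute unless a subscript indicates otherwise.

**Theorem 4 (Minimax certifiable loss).** *Let $p\ge\max(m,d)$, $1\le r\le\min(m,d)$ and $\delta\le1/20$. For all $s,b\ge0$,*

$$\tau_r^*\gtrsim\min\{1,\ \epsilon^2\Psi_r+r(m-1)pb^4\}. \tag{13}$$

*If $b\le\Lambda s$, then uniformly in the confidence level,*

$$\min\{1,\tau_r^*\}\asymp_\Lambda\min\{1,\epsilon^2\Psi_r\}. \tag{14}$$

*If $m\ge2$, then uniformly in both noise scales,*

$$\min\{1,\tau_r^*\}\asymp_\delta\min\{1,\ r(m+d)\epsilon^2+rm\,pb^4\}. \tag{15}$$

*When the right side of (14) or (15) is below a small constant, depending on $\Lambda$ or $\delta$ respectively, one rule attains it without knowing $r$. The rule returns the $T_k$ with the smallest $\mathcal C_k^+(T_k)$, together with that value.*

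The proof hides the signal in a random subspace of the outputs. A packing argument gives the term $r(m+d)$. The term $\sqrt{mdt}$ is the cost of excluding a weak signal spread over all $md$ coefficients.

The theorem also justifies the hypothesis of Theorem 2. For $m\ge2$ and fixed $\delta$, the inequality $\eta>1/10$ forces $m(b^2+pb^4)\gtrsim_\delta1$. By (13), no rule can then certify a small tolerance uniformly over $\mathcal M_r$.

## 5 RATES COMPARED WITH THE POLICY BALL

Let $s=b=n^{-1/2}$. For $\tau$ below a small absolute constant, (14) shows that the necessary and sufficient sample size is

$$n\asymp\frac{\Psi_r}{\tau}+\sqrt{\frac{p\Psi_r}{\tau}}. \tag{16}$$

For comparison, equations (25)–(26) of Anonymous (2026) imply, on the confidence event used there,

$$r_0\ge s\sqrt{d\operatorname{tr}(I-H^{-1})}+\frac{bs\sqrt{pmd}+pb^2\|T_*\|_{\rm F}}{\sqrt{\lambda_{\min}(H)}}.$$

This follows by dropping nonnegative terms and replacing each observable cap by the quantity it bounds. Take $B^\top B=I$ and $D=Be_1e_1^\top$, a model in $\mathcal M_1$. Every policy-ball certificate is then at least

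$$r_0^2\ge\frac{md}{2n}+\frac{pmd}{2n^2}+\frac{p^2}{8n^2}. \tag{17}$$

Table 1: Order of the sample size at rank one, fixed small tolerance and fixed confidence. The middle column is a lower bound on what the policy ball needs, from (17). The last column is attained by Corollary 3 and is minimax.

| Regime | Policy ball | This paper |
|---|---|---|
| $p\ge\max(m,d)$ | $md+p$ | $\sqrt{p(m+d)}$ |
| $m,d$ fixed | $p$ | $\sqrt p$ |
| $m=d=p$ | $m^2$ | $m$ |

## 6 INTERPRETATION AND LIMITATIONS

**Irrelevant outputs have a price.** The policy ball moved the output dimension out of its first-order term but kept it in a remainder. Theorem 4 identifies which part of that remainder is intrinsic. The squared Gram bias $p^2b^4$ can be removed. The variances $pb^2s^2$ and $pb^4$ cannot be removed when the informative output directions are unknown.

**Randomization is optional.** In the isotropic model, apply Theorem 2 at level $\delta/2$ and replace $\mathcal C_r^\pm(T)$ by its median over $G'$. By Markov's inequality, the conditional failure probability given the data is below $1/2$, except with probability $\delta$. The medians then satisfy (10)–(11) for all $r,T$, and depend only on $(\widehat D,C,s,b,\delta)$.

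**Relation to adjacent work.** When $b=0$ and $B^\top B=I$, the problem reduces to matrix denoising. In that case the fixed-confidence rate $r(m+d)s^2$ is known in substance, both for estimation (Candès & Plan, 2011; Bunea et al., 2011) and for confidence sets (Carpentier et al., 2015). Our contribution concerns $b>0$, where the design and the loss metric are both uncertain. Appendix B attributes the individual tools.

**What remains outside the result.** The constants are not optimized, and we report no experiments. At small dimensions the policy ball may well be tighter, and it needs no condition on $\eta$. In the isotropic model one can run both procedures at level $\delta/2$ and keep the smaller upper bound. Optimality is minimax over bounded classes, and is not claimed at every model. Joint sharpness as $b/s\to\infty$ and $\delta\to0$ is not established. Gaussian errors, known feature second moments and open-loop decisions remain assumptions.

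**Conclusion.** Learned actuation does not force a compressed controller to pay for the uncompressed one. Estimating the loss directly gives a certificate that scales with the deployed rank and has the minimax dependence on the number of outputs.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been independently or formally verified.

## A PROOFS AND EXPLICIT CONSTRUCTIONS

In A.1–A.5, the quantities built from (3) are viewed as functions of $N=(N_D,N_B)=G+iG'\in\mathbb C^{p\times(d+m)}$. Derivative norms are taken with the Frobenius norm on both domain and range, and HS denotes the Hilbert–Schmidt norm. A *tail unit* is a failure probability of $e^{-t}$.

Put $\beta_0=b\sqrt\kappa=\beta/40$. The hypothesis of Theorem 2 gives

$$b\sqrt{m+t}\le\beta_0\sqrt{m+t}\le1/400,\qquad w\le(1+\beta^2)a\le1.01a. \tag{18}$$

### A.1 Proof of the exact decomposition

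Define

$$\Gamma=\begin{pmatrix}sI_d\\-bT_*\end{pmatrix},\quad A=\widetilde BH^{-1/2},\quad \widetilde R=\widetilde D-\widetilde BT_*=R_*+N\Gamma,\quad V=(I+E)^{-1}\Xi.$$

Then $\Omega=\kappa\Gamma^\top\Gamma+b^2R_*^\top R_*$ and $\widetilde T=T_*+H^{-1/2}V$. The trace in (4) equals $\operatorname{tr}[(F-V)^\top(I+E)(F-V)]$. Expanding it and using $E^\top=E$ proves Proposition 1. □

Both $E$ and $\Xi=H^{-1/2}(\widetilde B^\top\widetilde R-T_*)$ are polynomials in $N$ that vanish at zero. Their derivatives in a direction $\dot N$ are

$$\dot E=bH^{-1/2}\dot N_B^\top A+bA^\top\dot N_BH^{-1/2},\qquad \dot\Xi=bH^{-1/2}\dot N_B^\top\widetilde R+A^\top\dot N\Gamma. \tag{19}$$

### A.2 Concentration around the value at zero

Let $\Sigma=\operatorname{Cov}(\operatorname{vec}G)$. For independent standard Brownian motions $W,W'$, set $\operatorname{vec}N_\theta=\Sigma^{1/2}(W_\theta+iW_\theta')$ for $0\le\theta\le1$. Since $N_1$ has the law of $N$, we may take $N=N_1$. An inequality holds *along* a set $\mathcal G$ if it holds at $N_\theta$ whenever the path up to time $\theta$ lies in $\mathcal G$.

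**Lemma 5 (Stopped holomorphic concentration).** *Let $\mathcal G$ be closed and contain zero. Let $f$ be holomorphic near $\mathcal G$, with values in $\mathbb C^k$, and suppose $\|f'\|_{\rm HS}\le\alpha$ and $\|f'\|_{\rm op}\le\lambda$ on $\mathcal G$. For $x>0$, except with probability $e^{-x}$,*

$$\|f-f(0)\|\le\sqrt2\,(\alpha+\lambda\sqrt x)\quad\text{along }\mathcal G.$$

*One may always take $\alpha=\sqrt k\lambda$. For $k=1$ and $x\ge t$, the resulting bound is at most $2.4\lambda\sqrt x$.*

*Proof.* Stop $M_\theta=f(N_\theta)-f(0)$ when the path exits $\mathcal G$. The map $f\circ\Sigma^{1/2}$ is holomorphic, hence harmonic, so Itô's formula has no drift term. Thus $M$ is a continuous martingale in $\mathbb R^{2k}$. Since $\Sigma\preceq I$, its covariance rate $S_\theta$ satisfies $\operatorname{tr}S_\theta\le2\alpha^2$ and $\|S_\theta\|_{\rm op}\le\lambda^2$.

For $\varepsilon>0$, let $\phi_\theta=(\|M_\theta\|^2+2\alpha^2(1-\theta)+\varepsilon)^{1/2}$. Its drift is

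$$\frac{\operatorname{tr}S_\theta-2\alpha^2}{2\phi_\theta}-\frac{M_\theta^\top S_\theta M_\theta}{2\phi_\theta^3}\le0.$$

Its martingale part has quadratic variation at most $\lambda^2$ on $[0,1]$. The exponential martingale inequality gives $\sup_\theta\phi_\theta\le\phi_0+\lambda\sqrt{2x}$, except with probability $e^{-x}$. Let $\varepsilon\downarrow0$. The last two claims use $\operatorname{rank}f'\le k$ and $t\ge\log12$. □

### A.3 The confidence event

**Linear quantities (three tail units).** We use two standard facts.

- For a standard Gaussian matrix $G_0$ with $p$ rows and a fixed real $M$, $\mathbb E\|G_0M\|_{\rm op}\le\sqrt p\|M\|_{\rm op}+\|M\|_{\rm F}$ (Halko et al., 2011, Proposition 10.1).
- An $L$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(g-\mathbb Eg)}\le e^{\lambda^2L^2/2}$ (Boucheron et al., 2013, Theorem 5.5).

The first bound extends to covariance $\Sigma\preceq I$, by adding independent noise of covariance $I-\Sigma$ and applying Jensen's inequality. Doob's inequality for the submartingale $\exp(\lambda\|N_\theta M\|_{\rm op})$ now gives, at a cost of one unit,

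$$\sup_\theta\|N_\theta M\|_{\rm op}\le(2\sqrt p+\sqrt{2t})\|M\|_{\rm op}+2\|M\|_{\rm F}.$$

Apply this to $N_B$ and to $N\Gamma$. A third unit and Lemma 5 give $\sup_\theta\|N_\theta\Gamma\|_{\rm F}\le\sqrt{2p}\|\Gamma\|_{\rm F}+\sqrt{2t}\|\Gamma\|_{\rm op}$.

We have $\|BH^{-1/2}\|_{\rm op}\le1$ and $a=\kappa\|\Gamma\|_{\rm F}^2+b^2\|R_*\|_{\rm F}^2$. Each of $\kappa\|\Gamma\|_{\rm op}^2$, $b^2\|R_*\|_{\rm op}^2$ and $1600b^2a$ is at most $w$. With (18), on the whole path,

$$\begin{aligned}
\|A\|_{\rm op}&\le1+2b\sqrt p+\sqrt6/400&&\le2.25\sqrt\kappa,\\
b\|\widetilde R\|_{\rm op}&\le(1+2+\sqrt2/400+1/20)\sqrt w&&\le3.25\sqrt w,\\
b\|\widetilde R\|_{\rm F}&\le(\sqrt3+\sqrt2/400)\sqrt a&&\le1.75\sqrt a.
\end{aligned} \tag{20}$$

Let $\mathcal G_1$ be the closed set on which the three outer inequalities hold. On $\mathcal G_1$, (19) gives, for every fixed $X\in\mathbb C^{k\times m}$,

$$\|E'\|_{\rm op}\le4.5\beta_0,\qquad \|\Xi'\|_{\rm op}\le5.5\sqrt w,\qquad \|(X\Xi)'\|_{\rm HS}\le4\|X\|_{\rm F}\sqrt a. \tag{21}$$

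Here we used that $Z\mapsto M_1ZM_2$ has HS norm $\|M_1\|_{\rm F}\|M_2\|_{\rm F}$.

**Quadratic quantities (five tail units).** The bounds in this step hold along $\mathcal G_1$. The unit ball of a complex normed space of dimension $j$ has a $1/2$-net with at most $25^j$ points. The supremum of a seminorm over the ball is at most twice its maximum over the net.

Apply Lemma 5 to $Ez$, with $z$ in such a net of $\mathbb C^m$ and $x=t+4m$. At a cost of one unit,

$$\|E\|_{\rm op}\le9\sqrt2\,\beta_0(\sqrt m+\sqrt{t+4m})\le\eta. \tag{22}$$

Let $\|\Xi\|_{(k)}$ be the Euclidean norm of the $k$ largest singular values of $\Xi$. It is the supremum of $\|X\Xi\|_{\rm F}$ over $X\in\mathbb C^{k\times m}$ with $\|X\|_{\rm op}\le1$. Put

$$\xi_k^2=k(a+mw)+wt,\qquad \zeta^2=ma+wt.$$

Apply Lemma 5 to $X\Xi$ over an operator-norm net, with $x=t+4km$. Since $\sum_{k\ge1}(25e^{-4})^{km}<1$, one unit covers all $k\le m$:

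$$\|\Xi\|_{(k)}\le2\sqrt2\big(4\sqrt{ka}+5.5\sqrt{w(t+4km)}\big)\le36\xi_k. \tag{23}$$

Let $y$ be a fixed leading unit eigenvector of $\Omega$. Applying the lemma to $\Xi$ and to $\Xi y$ costs two units and gives

$$\|\Xi\|_{\rm F}\le\sqrt2\,(4\sqrt{ma}+5.5\sqrt{wt})\le10\zeta,\qquad \|\Xi y\|\le11\sqrt{(m+t)w}. \tag{24}$$

For each $r$, fix a controller $T_r^*$ attaining $\mathcal R_r^*$, and put $F_r=H^{1/2}(T_r^*-T_*)$. The scalar case with $x=t+r$ costs at most one unit over all $r\ge1$ and gives

$$|\operatorname{tr}(F_r^\top\Xi)|\le13.2\sqrt{w(t+r)}\,\|F_r\|_{\rm F}\le13.2\,\xi_r\|F_r\|_{\rm F}. \tag{25}$$

**The resolvent term (one tail unit).** Let $\mathcal G_2$ be the subset of $\mathcal G_1$ on which (22)–(24) hold. It is closed, contains zero, and contains the whole path on the preceding events. Since $\|E\|_{\rm op}\le0.1$ there, $Q$ is holomorphic near $\mathcal G_2$. On this set,

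$$\|V\|_{\rm F}\le\frac{10\zeta}{0.9},\qquad \beta_0\|V\|_{\rm op}\le\frac{\beta_0\|\Xi\|_{\rm op}}{0.9}\le\beta\xi_1=\sqrt{\beta^2a+\eta^2w}\le1.005\sqrt w. \tag{26}$$

Differentiation gives $\dot Q=2\operatorname{tr}(V^\top\dot\Xi)-\operatorname{tr}(V^\top\dot EV)$. Therefore

$$\|Q'\|_{\rm op}\le\|V\|_{\rm F}\big(11\sqrt w+4.5\beta_0\|V\|_{\rm op}\big)\le175\,\zeta\sqrt w.$$

As $Q(0)=0$, Lemma 5 yields

$$|Q|\le420\,\zeta\sqrt{wt}\le500\big(\sqrt{mawt}+wt\big). \tag{27}$$

### A.4 The radius is observable

Completing the square at $\widetilde T$ gives

$$(\widetilde D-\widetilde B\widetilde T)^\top(\widetilde D-\widetilde B\widetilde T)+\widetilde T^\top\widetilde T=\widetilde R^\top\widetilde R+T_*^\top T_*-\Xi^\top V.$$

Since $\kappa b^2=\beta_0^2=b^2+pb^4$, it follows that

$$\widetilde\Omega-\Omega=b^2(\widetilde R^\top\widetilde R-R_*^\top R_*)+\Pi,\qquad \Pi=pb^4(\widetilde T^\top\widetilde T-T_*^\top T_*)-b^2\Xi^\top V. \tag{28}$$

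Let $(Y,\omega)$ be either $(I_d,a)$ or $(y,w)$. In both cases, on $\mathcal G_2$,

$$\|\Gamma\|_{\rm op}\le\sqrt\omega,\quad \beta_0\|T_*Y\|_{\rm F}\le\sqrt\omega,\quad b\|\widetilde RY\|_{\rm F}\le3.25\sqrt\omega,\quad \|\Xi Y\|_{\rm F}\le11\sqrt{(m+t)\omega}.$$

The scalar function $b^2\operatorname{tr}(Y^\top\widetilde R^\top\widetilde RY)$ thus has derivative norm at most $6.5b\omega$. By Lemma 5 and (18), it differs from its value at zero by at most $0.039\omega$. The two cases cost two units, bringing the total to eleven. The overall failure probability is at most $11e^{-t}<\delta$.

Put $z=\beta_0\|\Xi Y\|_{\rm F}/0.9\le0.031\sqrt\omega$. Using $\widetilde T=T_*+H^{-1/2}V$,

$$|\operatorname{tr}(Y^\top\Pi Y)|\le z^2+2z\beta_0\|T_*Y\|_{\rm F}\le0.063\omega.$$

Hence $|\operatorname{tr}[Y^\top(\widetilde\Omega-\Omega)Y]|\le0.11\omega$. The two choices of $Y$ give

$$0.89a\le\widehat a\le1.11a,\qquad \widehat w\ge\|\Omega\|_{\rm op}-0.11w+0.89\beta^2a\ge0.78w.$$

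The same estimate for $\Pi$ in operator norm, with (26), gives $\|\Pi\|_{\rm op}\le3.1w$. By (20) and (28), $\|\widetilde\Omega-\Omega\|_{\rm op}\le(3.25^2+1+3.1)w\le14.7w$. Thus $\widehat w\le16w$. Formula (8) is nondecreasing and homogeneous of degree one in $(a,w)$, so

$$\tfrac34\rho_r^2\le\widehat\rho_r^2\le16\rho_r^2. \tag{29}$$

### A.5 Proofs of Theorem 2 and Corollary 3

Work on the event just constructed, and let $T$ have rank at most $r$. Optimality of $T_r^*$ gives $\|F_r\|_{\rm F}\le\|F\|_{\rm F}$. The matrix $F-F_r=H^{1/2}(T-T_r^*)$ therefore has rank at most $2r$ and Frobenius norm at most $2\|F\|_{\rm F}$. Von Neumann's trace inequality, the bound $\|\Xi\|_{(2r)}\le\sqrt2\|\Xi\|_{(r)}$, (23) and (25) give

$$|\operatorname{tr}(F^\top\Xi)|\le(72\sqrt2+13.2)\,\xi_r\|F\|_{\rm F}\le120\,\xi_r\|F\|_{\rm F}.$$

By (24), this trace is also at most $10\zeta\|F\|_{\rm F}$ in modulus, and $\min(\xi_r,\zeta)\le\rho_r$. Write $x=\sqrt{\mathcal R(T)}$ and $\rho=\rho_r$. Proposition 1, (22) and (27) yield

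$$|\widehat{\mathcal R}(T)-x^2|\le\eta x^2+240\rho x+500\rho^2.$$

In one direction this gives $\widehat{\mathcal R}(T)_+\le(1+\eta)(x+120\rho)^2$. In the other, if $x\ge270\rho$, then

$$(x-270\rho)^2\le x^2-270\rho x\le x^2-267\rho x-556\rho^2\le\frac{\widehat{\mathcal R}(T)_+}{1-\eta}.$$

Consequently,

$$\sqrt{\frac{\widehat{\mathcal R}(T)_+}{1+\eta}}-120\rho\le x\le\sqrt{\frac{\widehat{\mathcal R}(T)_+}{1-\eta}}+270\rho.$$

By (29), $270\rho\le320\widehat\rho_r\le1280\rho$, which proves (10). The same inequalities give

$$\sqrt{\mathcal C_r^+(T)}\le(1+2\eta)(x+120\rho)+1280\rho,\qquad \sqrt{\mathcal C_r^-(T)}\ge(1-\eta)x-1550\rho.$$

This proves (11). □

For the corollary, (22) implies $\bar H\succeq(1-\eta)H\succ0$. For real $T$, expanding (4) gives

$$\widehat{\mathcal R}(T)=\widehat{\mathcal R}(\bar T)+\|\bar H^{1/2}(T-\bar T)\|_{\rm F}^2.$$

A truncated singular value decomposition is a best rank-$r$ approximation in Frobenius norm (Eckart & Young, 1936). Applied to $\bar H^{1/2}\bar T$, this shows that $T_r$ minimizes $\widehat{\mathcal R}$ over rank at most $r$. Both certificates are nondecreasing in $\widehat{\mathcal R}$, so $\mathcal C_r^\pm(T_r)\le\mathcal C_r^\pm(T_r^*)$. Now apply (10)–(11) to $T_r$ and $T_r^*$. □

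### A.6 Upper bounds in Theorem 4

We have $\|H^{-1}B^\top\|_{\rm op}\le1/2$ and $R_*=(I+BB^\top)^{-1}D$. On $\mathcal M_r$ this gives $\|T_*\|_{\rm op}\le1$, $\|T_*\|_{\rm F}^2\le r$ and $\|R_*\|_{\rm op}\le2$. With $\bar\epsilon^2=\epsilon^2+pb^4$,

$$a\le5d\epsilon^2+rpb^4,\qquad \|\Omega\|_{\rm op}\le5\bar\epsilon^2,\qquad \beta^2\le1600\bar\epsilon^2.$$

Since $\mathcal R_r^*=0$, Corollary 3 shows that the stated rule is valid and reports at most $1600^2\rho_r^2$ with probability $1-\delta$, provided $\eta\le1/10$.

If $\bar\epsilon^2\Psi_r$ is below a small absolute constant, then $\eta\le1/10$ and $a\le5d\bar\epsilon^2\le1$. It follows that $w\lesssim\bar\epsilon^2$ and $\rho_r^2\lesssim\bar\epsilon^2\Psi_r$. For $b\le\Lambda s$ we have $\bar\epsilon^2\le(1+\Lambda^2)\epsilon^2$, which gives the upper bound in (14).

If the right side of (15) is small in terms of $\delta$, then again $\eta\le1/10$. Using $mw\le m\|\Omega\|_{\rm op}+\eta^2a$,

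$$\rho_r^2\le(r+2t)(a+mw)\lesssim_\delta r(m+d)\epsilon^2+rm\,pb^4.$$

When either rate is not small, its upper bound follows from $\min\{1,\tau_r^*\}\le1$. □

### A.7 A lower bound with hidden output directions

Let $q\ge k$, $1\le r\le\min(k,l)$, $0\le\nu_1\le\nu_2$ and $\nu_2>0$. Put

$$\epsilon_0^2=\nu_2^2(1+q\nu_1^2),\qquad \Psi=r(k+l)+\sqrt{klt}+t,$$

where now $t\ge\log240$. If $q\nu_1^2\le1$, let $U\in\mathbb R^{q\times k}$ be fixed with orthonormal columns. Otherwise give $U$ independent $N(0,1/q)$ entries. For $\Theta\in\mathbb R^{k\times l}$, let $P_\Theta$ be the law of

$$X_1=U+\nu_1G_1,\qquad X_2=U\Theta+\nu_2G_2,$$

with independent standard Gaussian $G_1,G_2$. Any random seed used by a rule is included in the sample space, which changes no divergence below.

**Lemma 6 (Hidden-frame bound).** *There are absolute constants $c,c_1>0$ such that the following holds when $\epsilon_0^2\Psi\le c_1$.*

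*(a) $\|U^\top U-I\|_{\rm op}\le0.01$, except with probability $e^{-t}$.*

*(b) Suppose that statistics $\widehat\Theta$ and $\widehat z\ge0$ satisfy*

$$P_\Theta\{\|\widehat\Theta-\Theta\|_{\rm F}>\widehat z+\|\Theta\|_{\rm F}/10\}\le13e^{-t}\quad\text{whenever }\|\Theta\|_{\rm F}\le0.01. \tag{30}$$

*Then some $\Theta$ with $\|\Theta\|_{\rm F}\le0.01$ and rank at most $r$ has $P_\Theta\{\widehat z^2\ge c\epsilon_0^2\Psi\}\ge1/3$.*

*Proof.* Take $c_1\le10^{-4}$, and note that $13e^{-t}<0.055$.

In the Gaussian case, $q>\nu_1^{-2}\ge\epsilon_0^{-2}\ge(k+t)/c_1$. All singular values of $U$ lie within $(\sqrt k+\sqrt{2x})/\sqrt q$ of one, except with probability $2e^{-x}$ (Davidson & Szarek, 2001, Theorem II.13). Taking $x=t+1$ and $c_1$ small proves (a).

*Conditional law.* The law of $X_1$ does not depend on $\Theta$. Given $X_1$, the matrix $X_2$ is distributed as

$$M\Theta+\nu_2G_0(I+\gamma\Theta^\top\Theta)^{1/2}, \tag{31}$$

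with $G_0$ standard Gaussian. In the fixed case, $M=U$ and $\gamma=0$. In the Gaussian case, put $\alpha=(1+q\nu_1^2)^{-1}$. Then $U$ has conditional mean $\alpha X_1$ and independent conditional errors of variance $\alpha\nu_1^2$. So $M=\alpha X_1$, whose entries are independent $N(0,\alpha/q)$, and $\gamma=\alpha\nu_1^2/\nu_2^2$. In both cases,

$$\mathbb E\|M\|_{\rm op}^4\lesssim\nu_2^4/\epsilon_0^4,\qquad q\gamma^2\le\epsilon_0^{-2}. \tag{32}$$

The Gaussian relative entropy formula gives, for $\|\Theta\|_{\rm F}\le1$,

$$\mathrm{KL}(P_\Theta\|P_0)\le\frac{\mathbb E\|M\Theta\|_{\rm F}^2}{2\nu_2^2}+\frac{q\gamma^2}{4}\|\Theta^\top\Theta\|_{\rm F}^2\lesssim\frac{\|\Theta\|_{\rm F}^2}{\epsilon_0^2}. \tag{33}$$

Let $P_\Theta^\circ$ be the law obtained by setting $\gamma=0$ in (31). For $x\ge0$,

$$1+\chi^2\big(N(0,1)\,\|\,N(0,1+x)\big)=\frac{1+x}{\sqrt{1+2x}}\le e^{x^2/2}.$$

Multiply this over the $q$ rows and the eigenvalues of $\gamma\Theta^\top\Theta$. By Cauchy–Schwarz and (32), every event $\mathcal A$ satisfies

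$$P_\Theta^\circ(\mathcal A)^2\le P_\Theta(\mathcal A)\exp\left(\frac{\|\Theta\|_{\rm op}^2\|\Theta\|_{\rm F}^2}{2\epsilon_0^2}\right). \tag{34}$$

*The confidence term.* Let $\tau=c_2\epsilon_0^2(\sqrt{klt}+t)$, with $c_2\le1$ to be chosen. Then $\tau\le10^{-4}$. We claim that $P_0\{\widehat z\ge\sqrt\tau/4\}\ge1/3$.

Suppose not. By (30), the event $\mathcal A=\{\widehat z<\sqrt\tau/4,\ \|\widehat\Theta\|_{\rm F}<\sqrt\tau/4\}$ has $P_0(\mathcal A)\ge0.6$. Also by (30), $P_\Theta(\mathcal A)\le13e^{-t}$ whenever $\|\Theta\|_{\rm F}^2=\tau$.

Give $\Theta$ independent uniform entries $\pm\sqrt{\tau/(kl)}$. The norm bound for random sign matrices states that $\|\Theta\|_{\rm op}^2\lesssim\tau(k+l+t)/(kl)$, except with probability $e^{-t}$ (Vershynin, 2018, Theorem 4.4.5). Use this when $t\le kl$, and use $\|\Theta\|_{\rm op}^2\le\tau$ otherwise. In either case the exponent in (34) is at most a constant times $c_2^2t\,\epsilon_0^2(k+l+t)$. This is at most $t/10$ for small $c_2$. The mixture $\bar P=\mathbb E_\Theta P_\Theta^\circ$ therefore satisfies

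$$\bar P(\mathcal A)\le\sqrt{13}\,e^{-0.45t}+e^{-t}\le e^{-t/5}<0.34.$$

The relative entropy of Bernoulli$(0.6)$ from Bernoulli$(x)$ is at least a constant times $\log(1/x)$ for $x\le0.34$. Data processing gives $\mathrm{KL}(P_0\|\bar P)\gtrsim t$.

We now bound this divergence from above. For standard normal $g$, the inequality $\log\cosh x\ge\max(0,x^2/2-x^4/12)$ gives

$$\mathrm{KL}\big(N(0,1)\,\|\,\tfrac12N(\mu,1)+\tfrac12N(-\mu,1)\big)=\frac{\mu^2}2-\mathbb E\log\cosh(\mu g)\le\min\Big\{\frac{\mu^4}4,\frac{\mu^2}2\Big\}.$$

Given $X_1$, put $\sigma=\nu_2/\|M\|_{\rm op}$. One can simulate $M\Theta+\nu_2G_0$ from $\Theta+\sigma G_3$, where $G_3$ is a standard Gaussian $k\times l$ matrix. To do so, multiply by $M$ and add independent Gaussian columns of covariance $\nu_2^2I-\sigma^2MM^\top$. Apply data processing, sum over the $kl$ entries, and average over $X_1$ using (32):

$$\mathrm{KL}(P_0\|\bar P)\lesssim\min\left\{\frac{\tau^2}{kl\epsilon_0^4},\frac{\tau}{\epsilon_0^2}\right\}\lesssim c_2t.$$

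This is a contradiction for small $c_2$, and the claim follows.

*The rank term.* Let $j=r\max(k,l)$. If $j<24$, then $r(k+l)\lesssim t$ and the claim already proves (b). Otherwise put $\tau=c_3\epsilon_0^2j$ with $c_3\le1$. Consider matrices supported on a fixed set of $r$ rows or $r$ columns containing $j$ entries, with values $\pm\sqrt{\tau/j}$ there. They have rank at most $r$ and squared Frobenius norm $\tau\le10^{-4}$.

By Hoeffding's inequality, a Hamming ball of radius $j/4$ contains at most a fraction $e^{-j/8}$ of these matrices. Greedy selection gives at least $e^{j/8}$ of them at mutual Frobenius distance at least $\sqrt\tau$. By (33) and Fano's inequality, any test among them has average error probability at least

$$1-\frac{Kc_3j+\log2}{j/8},$$

with $K$ absolute. This is at least $1/2$ for small $c_3$. Hence some member has $P_\Theta\{\|\widehat\Theta-\Theta\|_{\rm F}\ge\sqrt\tau/2\}\ge1/2$. By (30), it has $P_\Theta\{\widehat z\ge0.4\sqrt\tau\}\ge1/3$.

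The larger of the two lower bounds is at least a constant times $\epsilon_0^2\Psi$. □

### A.8 Lower bound in Theorem 4

We embed the experiment of A.7 into (2) in three ways. Call $U$ *regular* if $S=U^\top U$ satisfies $\|S-I\|_{\rm op}\le0.01$. For regular $U$ and $\|\Theta\|_{\rm F}\le0.01$, each embedding gives a model in $\mathcal M$, which lies in $\mathcal M_r$ when $\operatorname{rank}\Theta\le r$. Each also has a fixed linear map $\mathcal D$ such that

$$\|\mathcal D(T)\|_{\rm F}\le3\|T\|_{\rm F},\qquad \|\mathcal D(T_*)-\Theta\|_{\rm F}\le\|\Theta\|_{\rm F}/10. \tag{35}$$

**Signal in the forecast, for $b\le s$.** Take $B=U$, $D=U\Theta$, $(q,k,l)=(p,m,d)$ and $(\nu_1,\nu_2)=(b,s)$. Then $2T_*-\Theta=(I+S)^{-1}(S-I)\Theta$, so $\mathcal D(T)=2T$ satisfies (35). Here $\epsilon_0^2\Psi\ge\epsilon^2\Psi_r/2$.

**Signal in the action map, for $s\le b$.** Take $D=U$, $B=U\Theta$, $(q,k,l)=(p,d,m)$ and $(\nu_1,\nu_2)=(s,b)$. Then

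$$T_*-\Theta^\top=(I+\Theta^\top S\Theta)^{-1}\Theta^\top\big(S-I-S\Theta\Theta^\top\big),$$

so $\mathcal D(T)=T^\top$ satisfies (35). Again $\epsilon_0^2\Psi\ge\epsilon^2\Psi_r/2$.

**Signal in the Hessian, for $m\ge2$.** Take $k=\min(r,\lfloor m/2\rfloor)\ge r/3$, $l=m-k$, $q=p-k\ge p/2$ and $\nu_1=\nu_2=b$. Use rank parameter $k$ in Lemma 6, and set

$$B=\begin{pmatrix}I_k&0\\U&U\Theta\end{pmatrix},\qquad D=\begin{pmatrix}I_k&0\\0&0\end{pmatrix}.$$

All observations other than $X_1,X_2$ have known means and can be simulated. Split the first $k$ columns of $T_*$ into the top $k$ rows $Z_1$ and the remaining rows $Z_2$. With $Y=S(Z_1+\Theta Z_2)$, the normal equations read $2Z_1+Y=I$ and $Z_2+\Theta^\top Y=0$. Therefore

$$Z_2=-\Theta^\top(I+2S^{-1}+2\Theta\Theta^\top)^{-1}.$$

The matrix being inverted is within $0.03$ of $3I$ in operator norm. So (35) holds for the map $\mathcal D$ that extracts this block of a controller, transposes it and multiplies it by $-3$. Here $\epsilon_0^2\Psi\ge rm\,pb^4/6$.

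**Completion.** Fix an embedding. The case $\nu_2=0$ asserts nothing, so assume $\nu_2>0$. Suppose first that $\epsilon_0^2\Psi\le c_1$. Given a valid rule, put $\widehat\Theta=\mathcal D(\widehat T)$ and $\widehat z=3\widehat{\mathcal C}^{1/2}$. Since $\|\widehat T-T_*\|_{\rm F}^2\le\mathcal R(\widehat T)$, (35) and Lemma 6(a) give (30), with failure probability at most $\delta+e^{-t}=13e^{-t}$.

Lemma 6(b) now supplies a $\Theta$ of rank at most $r$. Averaging over $U$, some regular $U$ satisfies

$$\mathbb P\{\widehat{\mathcal C}\ge c\epsilon_0^2\Psi/9\mid U\}\ge1/3-e^{-t}>\delta.$$

This is a fixed model in $\mathcal M_r$, so $\tau_r^*\gtrsim\epsilon_0^2\Psi$.

If $\epsilon_0^2\Psi>c_1$, shrink $s,b$ by a common factor until equality holds. This cannot increase $\tau_r^*$, because a rule may add noise to its data. In all cases $\tau_r^*\gtrsim\min\{1,\epsilon_0^2\Psi\}$. Taking the best embedding proves (13), and hence the lower bounds in (14) and (15). □

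## B RELATED WORK AND SCOPE OF THE COMPARISON

**Certificates from risk estimates.** The decision model, the expansion at the true controller, and the use of weighted truncation to minimize a certificate come from Anonymous (2026). Building confidence sets from an estimate of the loss goes back at least to Li (1989). Carpentier et al. (2015) obtain rank-adaptive Frobenius balls in trace regression by this route. Their design is observed exactly, and their estimator is frozen before a second sample is used. They also note that replicated measurements can replace knowledge of the noise variance. Theorem 2 handles a noisy design and covers all controllers on one event.

**Bias correction.** Adding imaginary noise to debias an analytic function of a Gaussian mean is due to Stefanski (1989). Novick & Stefanski (2002) develop it for corrected scores, including replicated measurements. Lemma 5 rests on the classical fact that holomorphic images of complex Brownian motion are local martingales (Getoor & Sharpe, 1972). Klartag (2017) uses the same cancellation for Gaussian measure estimates. We claim neither device as new. Koltchinskii & Zhilova (2021) and Chang & Kuchibhotla (2026) give general high-order debiasing for a single smooth functional, which is a different goal from a certificate uniform over controllers. The matrices $\bar H,\bar Y$ are randomized forms of the corrected moments of Loh & Wainwright (2012). Anonymous (2026) records a corrected-moment controller as an experimental comparator.

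**Lower-bound techniques.** The packing argument is standard (Tsybakov, 2009), as is the random-sign mixture from Gaussian signal detection (Baraud, 2002). A variance term proportional to the number of noisy coordinates is familiar from many-instrument asymptotics (Bekker, 1994). It also appears in singular subspace estimation, where Gaussian mixing over the nuisance factor is used for lower bounds (Cai & Zhang, 2018). Lemma 6 combines these ideas, and the embeddings of A.8 transfer them to decision loss.

**Decisions and regression with noisy operators.** Montiel Olea et al. (2026) study the worst-case risk of policy rules when action effects are noisy. Spokoiny (2025) analyzes estimation with an error-contaminated operator. Dang et al. (2026) find minimax rates for prediction from covariates that remain noisy at test time. These works address the accuracy of particular estimators or rules. To our knowledge, the smallest certifiable loss of a rank-constrained controller with learned actuation had not been determined.
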